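\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Computing the proximal operator of nested sum-max norms\\ below the sorting bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$ induced matrix norm is a maximum of sums. When sums and maxima are nested further, the proximal operator becomes a convex piecewise quadratic flow problem on a series-parallel network, for which $O(N\log N)$ is the classical bound even with linear costs. We solve this problem exactly in $O(N(\log\log N)^2)$ operations on series-parallel networks of bounded pathwidth, for any depth of nesting and any real data. This covers every convex piecewise quadratic smoothing problem on a chain. The main tool is an exact form of bisection which, unlike parametric search, needs no parallel algorithm: it guesses the outcomes of its tests and audits the guesses at regular times. The same tool computes the optimal cost of a $k$-link path in a Monge graph, and hence of one-dimensional $k$-means, in $n(\log n)^{O(1)}$ operations.
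\end{abstract}

\section{Introduction}

\subsection{Short problem statement}

Consider a rooted tree whose leaves $e$ index the coordinates of a vector, and whose inner nodes are labelled \emph{sum} or \emph{max}. Given weights $\omega_e>0$, evaluating the tree on the numbers $\omega_e|y_e|$ defines a norm $\Omega(y)$. For a vector $x$ and $\lambda>0$, we want to
\begin{equation}\label{eq:prox}
 \text{find the minimizer } y^* \text{ of }\quad \Omega(y)+\frac1{2\lambda}\|y-x\|_2^2 .
\end{equation}
A maximum of sums gives the $\ell_1$ induced matrix norm. Cohen~\cite{Cohen} solves that case to a prescribed precision, by bisection on a scalar.

Reading \emph{sum} as series composition and \emph{max} as parallel composition turns the tree into a two-terminal network, with one arc per leaf. Problem~\eqref{eq:prox} then reduces to the following one:
\begin{equation}\label{eq:flow}
 \text{find a real flow } (i_e) \text{ of given value } c \text{ that minimizes }\quad \sum_e f_e(i_e).
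\end{equation}
Each $f_e:\R\to\R\cup\{+\infty\}$ is closed, proper, convex and piecewise quadratic, and is given by the ordered list of its pieces. Linear costs and capacities are allowed. Let $N$ be the total number of pieces, or the dimension in the case of~\eqref{eq:prox}. Arithmetic operations and comparisons on reals have unit cost.

The \emph{Strahler number} of a leaf is $0$. That of an inner node is the largest value among its children, plus one if this value occurs at least twice. A chain of alternating sums and maxima has Strahler number $1$, whatever its length.

\begin{theorem}\label{thm:main}
If the tree has Strahler number $S\ge1$, a deterministic algorithm solves \eqref{eq:prox} and \eqref{eq:flow} exactly, or reports that \eqref{eq:flow} has no minimizer, in $O(S^4N(\log\log N)^2)$ operations. For networks of bounded pathwidth this is $O(N(\log\log N)^2)$.
\end{theorem}

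We do not obtain an $o(N\log N)$ bound for all series-parallel networks; see Section~\ref{sec:shape}.

\subsection{Reminders}

\subsubsection{The matrix case}
By Moreau's identity, the matrix case of~\eqref{eq:prox} is a projection on the $\ell_{1,\infty}$ ball. Quattoni et al.~\cite{Quattoni} compute it in $O(N\log N)$ operations, and Condat~\cite{Condat} recently reached $O(N)$. Both methods are specific to a tree with two levels.

\subsubsection{Chains and series-parallel networks}
Booth and Tarjan~\cite{BT} solve~\eqref{eq:flow} with linear costs in $O(N\log N)$ time, and Tamir~\cite{Tamir} gave a strongly polynomial algorithm for quadratic costs. The bound $O(N\log N)$ recurs on chains, for instance in Lipschitz isotonic regression~\cite{APS} and capacitated lot sizing~\cite{AH}. Faster methods exist for particular couplings. Total variation on a chain takes $O(N)$ operations with quadratic data terms, and $O(N\log\log N)$ with piecewise linear ones~\cite{KPR}. Theorem~\ref{thm:main} does not improve these two cases or the matrix case. For general convex piecewise quadratic couplings, we know of no earlier $o(N\log N)$ bound, even on a chain.

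\subsection{A remark on the proof technique}

The usual way to make a bisection exact is Megiddo's parametric search~\cite{Megiddo}. It is efficient when the computation at a fixed parameter has small parallel depth. A chain offers no such parallelism, and resolving its comparisons one at a time takes quadratic time. Theorem~\ref{thm:search} replaces parallelism by monotonicity. Its proof combines a halving argument, in the spirit of mistake-bound learning~\cite{Littlestone}, with rewinding after errors, in the spirit of interactive coding~\cite{Schulman}.

To get below $N\log N$, each evaluation must also take sublinear time. We do this with blocks of polylogarithmic size, an idea used for other problems in~\cite{Frederickson,KPR}. Inside a block we adapt the convex hull structure of Overmars and van Leeuwen~\cite{OvL}.

\section{KKT conditions}

We write the optimality conditions in the language of monotone networks~\cite{Minty}. The graph of $\partial f_e$ is a polygonal \emph{curve} $C_e$ in the plane of pairs $(i,v)$, called current and voltage. It is totally ordered by the coordinatewise order.

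A \emph{state} assigns a pair to every node of the tree, subject to three rules. The pair of a leaf $e$ lies on $C_e$. A series node has the same current as its children, and its voltage is the sum of theirs. A parallel node obeys the same rule with current and voltage exchanged. By piecewise linear-quadratic duality~\cite[Section~11.H]{RW}, a flow solves~\eqref{eq:flow} if and only if it is the vector of currents of a state with root current $c$.

\begin{proposition}
Let $C_e$ consist of the ray $\{0\}\times(-\infty,-\omega_e|x_e|]$ and of the points $(i,-\omega_e[|x_e|-\omega_ei]^+)$ with $i\ge0$. For any state with root current $\lambda$, the solution of~\eqref{eq:prox} is
\[ y^*_e=\operatorname{sign}(x_e)\,[|x_e|-\omega_ei_e]^+ .\]
\end{proposition}
\begin{proof}
Let $-t$ be the root voltage. We have $\omega_e|y^*_e|\le -v_e$, with equality when $i_e>0$. Hence $\Omega(y^*)\le t$ and $\sum_ei_e\omega_e|y_e^*|=\lambda t$. The norm $\Omega(y)$ is the largest length of a path between the terminals, for arc lengths $\omega_e|y_e|$. Decomposing the flow into paths gives, for every $y$,
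\[\langle x-y^*,y\rangle\le\sum_ei_e\omega_e|y_e|\le\lambda\Omega(y).\]
Both inequalities are equalities at $y^*$, so $x-y^*\in\lambda\,\partial\Omega(y^*)$.
\end{proof}
Such a state exists, because the nonnegative flows of value $\lambda$ form a compact set. From now on we look for a state with a given root current.

\paragraph{Regular curves}
Call a curve \emph{regular} if its two end rays have finite positive slope. We may assume that every $C_e$ is regular. Indeed, keep the part of $C_e$ where $|i+v|\le K$, and extend it by two rays of slope $1$. Suppose the original problem has a solution, and $K$ is so large that it lies in the kept parts. Two states with the same root current satisfy $\sum_e(i_e-i'_e)(v_e-v'_e)=0$, by induction on the tree. All terms are nonnegative, so all vanish. Hence no solution of the modified problem leaves the kept parts.

The value of $K$ need not be known. All directions used below are independent of $K$, and all coordinates are affine in $K$. We compute with such affine expressions and compare them for $K\to\infty$. At the end we check that the result lies on the original curves, and substitute a value of $K$ that agrees with every comparison made. The check fails exactly when there is no solution.

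\paragraph{Notations}
Make the tree binary by attaching the children of each node one at a time, starting with one of largest Strahler number. This preserves $S$. The \emph{size} of a node is the number of listed vertices of the leaf curves below it. Up to a constant factor, the root has size $N$. For a node $w$, let $C_w$ be the set of pairs taken by $w$ in the states of its subtree. It is a regular curve, and its number of vertices is at most the size of $w$. We add formal end points $\pm\infty$ to each curve, and write $[p,q]$ for the arc between two of its points.

\paragraph{A link between consecutive curves}
Let $w$ be the series composition of $A$ and $B$. Define
\begin{equation}\label{eq:F}
 \varphi(i)=\max\{v:(i,v)\in C_B\},\qquad F(i,v)=(i,v+\varphi(i)),\qquad F(\pm\infty)=\pm\infty .
\end{equation}
Here and below, parallel composition is treated by exchanging the two coordinates.

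\begin{lemma}\label{lem:stage}
The map $F$ is strictly increasing from $C_A$ into $C_w$. Let $[p,q]$ be a straight arc of $C_A$.
\begin{enumerate}
\item If it is vertical, then $[F(p),F(q)]$ is its translate by $(0,\varphi(i_p))$.
\item If it lies on a line $v=\psi(i)$, then $[F(p),F(q)]$ is the image of the arc of $C_B$ from $(i_p,\varphi(i_p))$ to $(i_q,\varphi(i_q))$ under the shear $(i,v)\mapsto(i,v+\psi(i))$.
\end{enumerate}
In both cases, a point of $[F(p),F(q)]$ splits in constant time into a point of $[p,q]$ and a point of $C_B$.
\end{lemma}
\begin{proof}
The map $F$ is injective and $\varphi$ is nondecreasing. In each case the set described is a monotone path in $C_w$ from $F(p)$ to $F(q)$, so it is the arc between these points. Undoing the translation or the shear gives the splitting.
\end{proof}

The \emph{spine} of an inner node is the descending path that always follows a child of largest Strahler number. The node is obtained from the line $\Gamma_0=\R\times\{0\}$ by attaching \emph{side networks} one after the other: first the last leaf of the spine, in series, then the subtrees hanging from the spine. All side networks have smaller Strahler number than the node. Through the maps~\eqref{eq:F}, we regard each intermediate curve as an ordered subset of the next one. The inclusion may be strict, because $\varphi$ may jump.

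\section{Algorithm description}

\subsection{Designing the algorithm}

The search uses only a few properties of a spine, which we isolate.

Let $\Gamma_0\subseteq\dots\subseteq\Gamma_k$ be totally ordered sets with common end points $\pm\infty$. The passage from $\Gamma_{u-1}$ to $\Gamma_u$ is \emph{stage} $u$, and it has an integer weight $w_u\ge1$. Two points represented in the same $\Gamma_u$ can be compared in constant time. Some intervals $[p,q]$, with $p<q$ in $\Gamma_u$, are called \emph{$u$-pieces} and come with a description. The interval $[-\infty,+\infty]$ is a $0$-piece. Shrinking a $u$-piece to other end points in $\Gamma_u$ gives a $u$-piece, in constant time. On a spine, the pieces will be the straight arcs.

A \emph{test} $\pi$ labels each point of $\Gamma_k$ \emph{low} or \emph{high}, so that every low point is below every high point, $-\infty$ is low and $+\infty$ is high. An interval $[p,q]$ \emph{brackets} $\pi$ if $p$ is low and $q$ is high. The goal is to find a $k$-piece that brackets $\pi$.

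\begin{definition}\label{def:cascade}
These data form a \emph{cascade} with parameters $\tau,h,M\ge1$ if the following holds. For every $(j-1)$-piece $I$ there are nondecreasing integer functions $\rho_u$ on $I\cap\Gamma_{u-1}$, for $u\ge j$, called \emph{ranks}. The lengths of their ranges sum to at most $M$, and three deterministic procedures are available.
\begin{itemize}
\item \emph{Evaluation.} Given $I$ and $z\in I\cap\Gamma_u$, with $j-1\le u\le l$, compute $\rho_{u+1}(z),\dots,\rho_l(z)$ and the representation of $z$ in $\Gamma_l$, in $\tau(w_j+\dots+w_l)$ steps.
\item \emph{Flat crossing.} If $\rho_u$ has the same value at both ends of a $(u-1)$-piece contained in $I$, this interval is a $u$-piece. Compute its description in $\tau w_u$ steps.
\item \emph{Crossing.} Given a $(u-1)$-piece that brackets $\pi$, find inside it a $u$-piece that brackets $\pi$. This takes $\tau w_u$ steps and at most $h$ calls to $\pi$, at points of $\Gamma_u$ in the given piece.
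\end{itemize}
\end{definition}

Crossing the stages in order takes $hk$ calls to $\pi$. To do better, split them into a left part $L$, one middle stage, and a right part $R$. While $L$ is being processed, we do not send its questions to $\pi$. We guess the answers, as if the target were at the middle of the remaining ranks of $R$. From time to time the guesses are audited, which takes two calls to $\pi$.

A failed audit halves the remaining ranks of $R$, so failures are rare. Audits are timed so that each failure wastes only a small fraction of the work on $L$. If the ranks of $R$ run out, we stop guessing and let $L$ call $\pi$; but then $R$ needs no calls at all. Thus at most one of the two parts ever calls $\pi$ directly. Algorithm~\ref{alg} gives the details. Its budget $\beta$ is set in~\eqref{eq:budget}.

\begin{algorithm}
\caption{$\textsc{Search}(j,\dots,l;\ I)$, with access to a test $\pi$}\label{alg}
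\begin{algorithmic}
\STATE \textbf{Inputs}: stages $j,\dots,l$ and a $(j-1)$-piece $I$ that brackets $\pi$. With no stage, return $I$.
\STATE 1. Choose $u$ such that $L=(j,\dots,u-1)$ and $R=(u+1,\dots,l)$ each have at most half of the weight. Let $\rho=\rho_{u+1}+\dots+\rho_l$.
\STATE 2. Set $[a,b]=I$. Let the checkpoint be the start of the call $\textsc{Search}(L;I)$.
\WHILE{$\rho(a)<\rho(b)$ and the call is not finished at the checkpoint}
\STATE 3. Set $[a',b']=[a,b]$. Resume the call from the checkpoint, for $\beta$ steps or until it finishes. Answer each of its questions $z$ as follows:
\STATE \qquad \emph{low} if $z\le a'$, and \emph{high} if $z\ge b'$;
\STATE \qquad otherwise, if $2\rho(z)\le\rho(a)+\rho(b)$, answer \emph{low} and set $a'=z$;
\STATE \qquad otherwise answer \emph{high} and set $b'=z$.
\STATE 4. If $\pi(a')$ is high, set $b=a'$. Otherwise, if $\pi(b')$ is low, set $a=b'$. In both cases the audit \emph{fails}.
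\STATE 5. If it does not fail, set $[a,b]=[a',b']$ and move the checkpoint to the end of line 3.
\ENDWHILE
\STATE 6. Finish the call from the checkpoint, answering with $\pi$. Intersect its output with $[a,b]$.
\STATE 7. Cross stage $u$ using $\pi$, and call the resulting piece $J$.
\STATE 8. If $\rho(a)=\rho(b)$, apply flat crossings to $J$ along $R$. Otherwise run $\textsc{Search}(R;J)$ with $\pi$.
\STATE \textbf{Output}: an $l$-piece inside $I$ that brackets $\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}\label{sec:steps}

The algorithm suspends and restores its own recursive calls, so we specify how steps are counted. A running call is stored as an immutable record with a constant number of fields. These include pointers to its running subcall and to its checkpoint. A \emph{step} of a call is either an elementary operation of its own, or one step of its subcall together with the update of a counter. A step of a subcall therefore counts only once. Saving or restoring a checkpoint copies one pointer.

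To execute a step, we rebuild the records along the current chain of calls. Its real cost is proportional to the depth of that chain. Arrays, when needed, are stored as persistent balanced trees, and their logarithmic access cost is included in $\tau$.

\begin{theorem}\label{thm:search}
For a cascade of total weight $W$, put
\[H=1+\lfloor\log_2W\rfloor,\qquad D=1+\lfloor\log_2M\rfloor,\qquad Q=H(4DH+h).\]
For every test $\pi$, Algorithm~\ref{alg} finds a $k$-piece that brackets $\pi$, with at most $Q$ calls to $\pi$ and $O(\tau WHDQ)$ steps.
\end{theorem}

For Theorem~\ref{thm:main} we will have $W=O(N/r)$, where the block size $r$ is large enough to absorb all the other factors. The remaining cost is that of maintaining the blocks, which is $O(N\log^2r)$.

\section{Proving the algorithm works}

The proof has four parts.
\begin{itemize}
\item Section~\ref{sec:audit} proves Theorem~\ref{thm:search}.
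\item Section~\ref{sec:blocks} turns a run of small side networks into a single stage of weight one.
\item Section~\ref{sec:large} turns a large side network into a stage, by recursion on the Strahler number.
\item Section~\ref{sec:end} recovers a full state and chooses $r$.
\end{itemize}

\subsection{Guessing and auditing}\label{sec:audit}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Give the initial call level $H$, and give level $d-1$ to the subcalls of a call of level $d$. A call of level $d$ has weight less than $2^d$, so calls of level $0$ are empty. For a large enough constant $c_0$, define
\begin{equation}\label{eq:budget}
 t_0=0,\qquad t_d=\Bigl(1+\frac1H\Bigr)t_{d-1}+c_0\tau DQ,\qquad \beta=\Bigl\lceil\frac{t_{d-1}\,w(L)}{DH}\Bigr\rceil ,
\end{equation}
where $w(L)$ is the weight of $L$. We prove by induction that a call of level $d$ and weight $w$ is correct, makes at most $d(4DH+h)$ calls to its test, and takes at most $t_dw$ steps. Empty calls are charged to their parent.

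\emph{Correctness.} We maintain two invariants. The interval $[a,b]$ brackets $\pi$. Every question asked before the checkpoint was either answered low and is at most $a$, or answered high and is at least $b$. A failed audit shrinks $[a,b]$ according to a true answer. A successful audit shows that $[a',b']$ brackets $\pi$, and no question lies strictly inside it. So both invariants hold, and the checkpoint always belongs to the genuine run of $\textsc{Search}(L;I)$ with the test $\pi$.

The two intervals in line 6 therefore bracket $\pi$, and so does their intersection. If $\rho(a)=\rho(b)$, every rank of $R$ is constant on $[a,b]\supseteq J$, which justifies the flat crossings.

\emph{Number of audits.} Suppose $\pi(a')$ is high. Then $a'\ne a$, so $2\rho(a')\le\rho(a)+\rho(b)$, and setting $b=a'$ at least halves the integer $\rho(b)-\rho(a)$. The other kind of failure is symmetric. Hence at most $D$ audits fail. Each successful audit advances the genuine run by $\beta$ steps or finishes it. That run has at most $t_{d-1}w(L)$ steps, so at most $DH$ audits succeed.

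\emph{Number of calls.} The audits use at most $2D(H+1)\le4DH$ calls, and line 7 uses at most $h$. If the loop ends with $\rho(a)<\rho(b)$, line 6 has nothing left to do. Otherwise line 8 makes no call. So only one subcall contributes, and it makes at most $(d-1)(4DH+h)$ calls.

\emph{Number of steps.} The subcall on $L$ uses the steps of its genuine run, plus at most $\beta$ for each failure. This is at most $(1+1/H)t_{d-1}w(L)+D$. The subcall on $R$ uses at most $t_{d-1}w(R)$.

Even during an attempt that fails, all the answers received by the subcall agree with one test, namely the one whose low points are those at most $a'$. So it asks at most $Q$ questions per failed attempt, and at most $Q$ in its genuine run. Each question, and each point sent to $\pi$, needs one evaluation. The remaining work is thus $O(\tau DQw)$, which proves the bound $t_dw$. Finally $t_H\le3c_0\tau HDQ$.
\end{proof}

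\subsection{Computing inside a block}\label{sec:blocks}

Fix $r\ge2$. A node is \emph{small} if its size is at most $r$, and \emph{large} otherwise.

\begin{lemma}\label{lem:small}
For a small node $w$ of size $n$, one can compute $C_w$, and later extend a given point of $C_w$ to a state, in $O(n\log^2r)$ operations.
\end{lemma}
\begin{proof}
Store each curve in a balanced search tree with lazily applied affine maps, as in~\cite{APS}. Composing it with a curve that has $m$ vertices takes $O(m)$ splits, shears and joins, each of cost $O(\log r)$. Always merge the child of smaller size into the other one. A leaf is on the smaller side at most $\log_2r$ times, which gives the bound. To extend a point, undo the merges in reverse order. At each node both curves of the children are then available, and two searches split the point.
\end{proof}

On the spine of a large node, group consecutive small side networks into \emph{blocks}. A block is closed as soon as its size reaches $r$, or when a large side network or the end of the spine is met. Its size is less than $2r$.

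The rank of a point at one series composition is the number of vertices of the side curve whose current is at most that of the point. The rank at a block is the sum of these ranks along the successive images of the point. At $\pm\infty$ we use the limiting values. By Lemma~\ref{lem:stage}, if the ranks at the ends of a straight arc $[p,q]$ differ by $m$, the output arc between their images consists of at most $m+1$ straight arcs. The case $m=0$ gives the flat crossing.

\begin{proposition}\label{prop:block}
A block of size $n$ can serve the following requests online.
\begin{enumerate}
\item Given a point of its input curve, return its rank, its image, and the affine map that produced this image.
\item Given a straight arc of its input curve, return the number of maximal straight arcs of the corresponding output arc, or the one with a given index.
\end{enumerate}
Any $P=O(N)$ requests take $O(n\log^2r+P\log N)$ operations in total.
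\end{proposition}

\begin{proof}
Build a balanced binary tree on the compositions of the block. Its height is $O(\log r)$. A \emph{cell} of a node $\nu$ is the set of all inputs in $\R^2$ that have given ranks at each composition of $\nu$. On a cell, the composite map is affine. Its linear part is a product of matrices
$\left(\begin{smallmatrix}1&0\\ \sigma&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&\sigma\\0&1\end{smallmatrix}\right)$ with $0\le\sigma<\infty$.

Along the input curve of $\nu$, all ranks are nondecreasing. Hence this curve meets each cell in an interval, and meets at most $n_\nu+1$ cells, where $n_\nu$ is the size of $\nu$. The curve is not known to the block, but all requests lie on it. We therefore store each cell the first time it is visited.

\emph{Representing a cell.} A cell is defined by lower and upper bounds on the current entering each series composition, and on the voltage entering each parallel one. This gives four families of inequalities. Consider the upper bounds on currents.

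In the input coordinates of $\nu$, the current at any position is $\alpha i+\gamma v+\text{const}$, with $\alpha\ge1$ and $\gamma\ge0$. The ratio $\gamma/\alpha$ is nondecreasing with the position. Indeed a series composition leaves the current unchanged, a parallel one adds to it a nonnegative multiple of the voltage, and the determinant is always $1$. So the family reads
\[ i<\min\{g_1(v),g_2(v)\},\]
where $g_1$ and $g_2$ collect the inequalities of the two children. Let $\kappa$ be the value of $-\gamma/\alpha$ between the children. Then $g_1(v)-\kappa v$ is nondecreasing and $g_2(v)-\kappa v$ is nonincreasing.

As a \emph{certificate}, store a common point of the graphs of $g_1$ and $g_2$. If there is none, or if one child has no inequality, one child is redundant and we store which. Since $g_1-g_2$ is monotone, comparing a point with the certificate shows which single child must be checked. Membership thus takes one descent, in time $O(\log r)$.

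The other three families are treated in the same way, with a maximum for lower bounds and with exchanged coordinates for voltages. The record of a cell holds its rank, its affine map, four certificates, and pointers to the two cells of the children.

\emph{Computing a certificate.} We use the simultaneous descent of~\cite{OvL}. Keep an interval $J$ of voltages, initially $\R$, such that $g_1-g_2\le0$ at its left end and $g_1-g_2\ge0$ at its right end, whenever these ends are finite. Keep also two descendant records whose functions equal $g_1$ and $g_2$ on $J$. Their certificates are expressed in the coordinates of $\nu$ by composing affine maps during the descent. They remain valid there, because the ordering of slopes holds in those coordinates too.

If a certificate names a redundant child, or if its voltage is not interior to $J$, that record can be replaced by one of its children. Suppose instead that both certificates have voltages $v_1,v_2$ interior to $J$, so that $g_1(v_1)$ and $g_2(v_2)$ are known. If $g_1(v_1)-\kappa v_1\le g_2(v_2)-\kappa v_2$, then $g_1\le g_2$ at $\min(v_1,v_2)$. Otherwise $g_1\ge g_2$ at $\max(v_1,v_2)$. In both cases we cut $J$ at that voltage and descend in one record. When one record is a leaf, we compare directly at the certificate of the other.

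After $O(\log r)$ operations, both functions are affine on $J$. Either they meet in $J$, or $g_1-g_2$ has constant sign on $\R$. This gives the certificate.

\emph{First request.} Each node keeps its stored cells in a search tree, ordered by one visited point per cell. The cells of $\pm\infty$ are stored in advance. If the cell of a new point is stored, it is that of its predecessor or its successor, so two membership tests suffice. If both fail, we evaluate the two children and store the new cell. This happens at most $n_\nu+1$ times at $\nu$, hence $O(n\log r)$ times in the block, at cost $O(\log r)$ each. Apart from this total of $O(n\log^2r)$, an evaluation at any node costs $O(\log r)$.

\emph{Second request.} We trace a straight arc through $\nu$ as follows. Evaluate its ends, and let $m$ be the difference of their ranks. If $m=0$, apply the affine map. If $\nu$ is a leaf, use Lemma~\ref{lem:stage}. Otherwise trace the arc through the first child, and trace each resulting arc through the second. A call with $m>0$ makes at most $m+2$ calls. At each depth the values of $m$ sum to at most the initial one. So tracing through the block uses $O(1+m\log r)$ evaluations, all at points of the true input curves.

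Keep the union of the input arcs traced so far, as a sorted set of intervals, and trace only the new parts of a request. There are $O(P)$ such parts in total, since each request inserts one interval and absorbs those it meets. Their rank differences sum to at most $n$. Store the output arcs in a search tree with subtree counts, merging collinear neighbours; the answer is read from this tree. The $O(n+P)$ tree operations cost $O((n+P)\log(n+P))$, which is within the claimed bound.
\end{proof}

A block is now a stage of weight $1$. Crossing it is a binary search among at most $2r$ straight arcs. We count a request as one step, and account separately for its real cost. The stored data are never rolled back. Answers do not depend on them, so the search remains a deterministic function of the answers of its test.

\subsection{Connecting the spines}\label{sec:large}

To \emph{locate} a test on $C_w$ means to find a straight arc of $C_w$ that brackets it. Write $\Lambda=\log_2N$.

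\begin{proposition}\label{prop:locate}
There are $Q_s=\Lambda^{O(s+1)}$ and $T_s=\Lambda^{O((s+1)^2)}$, independent of $r$, with the following property. For a large node of size $n$ and Strahler number at most $s$, any test can be located deterministically with $Q_s$ calls and $T_sn/r$ steps.
\end{proposition}
\begin{proof}
For $s=0$ the node is a leaf, and binary search gives $Q_0,T_0=\Theta(\Lambda)$. For $s\ge1$ we make the spine a cascade, whose pieces are the straight arcs. Its stages are the blocks and the large side networks. A large side network $B$ of size $n_B$ gets weight $\lceil n_B/r\rceil$. These weights sum to at most $2n/r$, and there are at most $3n/r$ blocks. So $W\le5n/r$. It remains to give the three procedures for $B$, say in series.

\emph{Evaluation.} At current $i$, locate on $C_B$ the test whose low points are those of current at most $i$. The resulting arc starts at a current at most $i$ and ends at a larger one, so it gives $\varphi(i)$.

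Record the answers of this run, with $1$ for low and $0$ for high, and pad with zeros to length $Q_{s-1}$. The integer with these binary digits is the rank. At $-\infty$ and $+\infty$ use $-1$ and $2^{Q_{s-1}}$. For $i<i'$, the two runs coincide until some question receives different answers. That question is high for $i$ and low for $i'$. Hence the rank is nondecreasing, and equal ranks imply identical runs.

\emph{Flat crossing.} If the ranks at $i$ and $i'$ are equal, the points $(i,\varphi(i))$ and $(i',\varphi(i'))$ lie on the same straight arc of $C_B$. By Lemma~\ref{lem:stage}, the output arc is straight.

\emph{Crossing.} A vertical piece is simply translated. Otherwise let $[y,y']$ be the arc of $C_B$ in Lemma~\ref{lem:stage}. Define a test on $C_B$ which is low up to $y$, high from $y'$ on, and equal to $\pi$ composed with the shear in between. Locate it, intersect the result with $[y,y']$, and apply the shear.

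We have obtained a cascade with $H=O(\Lambda)$, with $h,D=O(Q_{s-1})$, and with $\tau=O(T_{s-1}+Q_{s-1})$. Theorem~\ref{thm:search} gives
\[Q_s=O(\Lambda^2Q_{s-1}),\qquad T_s=O\bigl((T_{s-1}+Q_{s-1})\,\Lambda\, Q_{s-1}Q_s\bigr),\]
and the bounds follow.
\end{proof}

\subsection{Recovering the solution and choosing the block size}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=\lceil S^2\Lambda T_S\rceil$, so that $\log r=O(S^2\log\log N)$. If the root is small, Lemma~\ref{lem:small} proves the bound. Otherwise compute the curves of the small side networks and set up the blocks. Locating the test ``current at most $c$'' gives a point of the root curve with current $c$.

We now extend a point $z$ on the curve of a large inner node to a state. Locate the test ``at most $z$'', and keep the list of pieces $I_0\supseteq\dots\supseteq I_k$ produced by the run. This list is part of the immutable records, so rollbacks discard the wrong entries. We have $z\in I_k$. Go down the spine, replacing a point of $I_u$ by a point of $I_{u-1}$ and by points on the side curves.

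For a large side network, Lemma~\ref{lem:stage} does this in constant time. For a block, start from $I_{u-1}$ and apply its compositions one at a time. After each one, keep a straight arc such that the desired output point lies between the images of its ends. This requires one comparison per new vertex, and each comparison takes $O(\log r)$ node evaluations. Then apply Lemma~\ref{lem:stage} backwards along the arcs that were kept. A block of size $n$ costs $O(n\log^2r)$. Finally, extend the points found on the side curves, by recursion or by Lemma~\ref{lem:small}.

The recursion has at most $S+1$ levels, and the nodes of one level are disjoint. So all searches together take $O(ST_SN/r)$ steps. The chain of running calls has depth $O(S\Lambda)$. By Section~\ref{sec:steps}, a step costs $O(S\Lambda)$ operations, which also covers the $O(\Lambda)$ per request in Proposition~\ref{prop:block}. The total is $O(N)$ by the choice of $r$. The blocks are disjoint, so all the other work is $O(N\log^2r)=O(S^4N(\log\log N)^2)$. The statement on pathwidth follows from Proposition~\ref{prop:pw} below.
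\end{proof}

\section{Discussion}

\subsection{Applications}

\begin{corollary}
For closed convex piecewise quadratic functions with $N$ pieces in total, a minimizer of
\[\sum_{j=1}^nf_j(y_j)+\sum_{j=1}^{n-1}g_j(y_{j+1}-y_j),\]
if there is one, can be computed exactly in $O(N(\log\log N)^2)$ operations.
\end{corollary}
\begin{proof}
Start with an arc of cost $f_1$. For $j=1,\dots,n-1$, attach an arc of cost $g_j$ in parallel, then an arc of cost $f_{j+1}$ in series. Attach last an arc of zero cost in parallel, and take $c=0$. The currents in the arcs of cost $f_j$ are the free variables $y_j$, and the Strahler number is $1$.
\end{proof}

This includes Lipschitz isotonic regression on a path, capacitated lot sizing with convex piecewise quadratic costs, and smoothing with Huber penalties on differences.

Theorem~\ref{thm:search} also applies to computations whose state is not planar. Consider the graph on $0,\dots,n$ with an arc $(a,b)$ for all $a<b$. Suppose its real costs are available in constant time and are \emph{Monge}:
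\[c(a,b)+c(a',b')\le c(a,b')+c(a',b)\qquad(a<a'<b<b').\]
Let $f(k)$ be the least cost of a path from $0$ to $n$ with exactly $k$ arcs. It is known that $f$ is convex on $\{1,\dots,n\}$~\cite{AST}. For $k=\Omega(\log n)$, Schieber~\cite{Schieber} computes $f(k)$ in $n2^{O(\sqrt{\log k\log\log n})}$ operations. We know of no earlier $n(\log n)^{O(1)}$ bound that holds for all $k$ and is independent of the costs. After sorting, one-dimensional $k$-means is a special case~\cite{Gronlund}.

\begin{corollary}
For every $k$, the value $f(k)$ can be computed deterministically in $n(\log n)^{O(1)}$ operations.
\end{corollary}
\begin{proof}
The case $k=n$ is trivial, so let $k<n$. Add a parameter $\theta$ to every cost. Start from $d_0=0$ and $d_b=c(0,b)+\theta$. Visit the inner nodes of a balanced binary tree on $0,\dots,n$ in symmetric order. At a node with left half $A$ and right half $B$, set
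\[d_b\leftarrow\min\Bigl\{d_b,\ \min_{a\in A}\bigl(d_a+c(a,b)+\theta\bigr)\Bigr\}\qquad(b\in B).\]
The values $d_a$ are final at that time, so this computes shortest paths. Make each update a stage of weight $w=|A|+|B|$. The total weight is $O(n\log n)$. By the Monge inequality, the smallest minimizing $a$ is nondecreasing in $b$. Treating the middle $b$ first and recursing performs the update in $O(\log^2n)$ rounds of $O(w)$ independent comparisons.

Take $\Gamma_u=[-\infty,+\infty]$. A $u$-piece is an interval of $\theta$ on which all values computed up to stage $u$ are affine, described by their coefficients. To cross a stage, sort the roots of the comparisons of each round and search among them with the test, as in~\cite{Megiddo}.

To define the ranks on a $(j-1)$-piece, extend its affine functions to all of $\R$. Every later value is then a concave function of $\theta$, with integer slopes between $0$ and $n$. The rank of a stage is minus the sum of the right derivatives of its outputs. At $\pm\infty$, use values just outside the possible range. Ranks are nondecreasing, and they are evaluated by running the updates at $\theta+\varepsilon$ with $\varepsilon$ infinitesimal. If a rank agrees at both ends of an interval, each output is affine there, and one evaluation gives its coefficients. This is a cascade with $\tau,h=(\log n)^{O(1)}$ and $M=n^{O(1)}$.

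Call $\theta$ low if the right derivative of the final value $d_n$ at $\theta$ exceeds $k$. One call to this test costs $n(\log n)^{O(1)}$. Theorem~\ref{thm:search} gives an interval $[p,q]$ that brackets it and on which $d_n$ is affine. The slope there exceeds $k$, so $q$ is finite and maximizes $d_n(\theta)-k\theta$. Since $d_n(\theta)=\min_l(f(l)+l\theta)$ and $f$ is convex, this maximum is $f(k)$.
\end{proof}

\subsection{Behavior with respect to the input}\label{sec:shape}

The bound of Theorem~\ref{thm:main} depends on the shape of the network only through $S$. This number is at most the depth of the tree, and it is also controlled by the pathwidth.

\begin{proposition}\label{prop:pw}
Suppose the network has a path decomposition with bags of at most $p$ vertices. Then the tree in which adjacent nodes of the same type are merged has $S\le4p+1$.
\end{proposition}
\begin{proof}
The \emph{interior} of a subnetwork is the graph obtained by deleting its terminals. Let $G$ be a leaf or a series node whose interior has a path decomposition with bags of size at most $p$. We show by induction on $p$ that its Strahler number is at most $4p$. A parallel root adds at most one.

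If the interior is empty, $G$ is a leaf. Otherwise it is connected. Choose $x$ in the first nonempty bag and $y$ in the last one. Every walk from $x$ to $y$ in the interior meets every nonempty bag. Mark the nodes whose interior contains $x$ or $y$. They form two descending paths from $G$.

Let $G'$ be a child of an unmarked parallel node. A simple path from $x$ to $y$ that enters the interior of $G'$ passes through both its terminals, and can be rerouted through a sibling. So some such walk avoids the interior of $G'$. Restricted to this interior, the bags have size at most $p-1$, and $G'$ has Strahler number at most $4p-4$.

The bound is then $4p-3$ for unmarked parallel nodes and $4p-2$ for unmarked series nodes. It is $4p-1$ for nodes on exactly one marked path, and $4p$ for nodes on both.
\end{proof}

For a complete binary tree with alternating labels, $S$ is of order $\log N$ and Theorem~\ref{thm:main} gives no improvement. The reason is that evaluating a large side network requires a search of its own. Whether~\eqref{eq:flow} can be solved in $o(N\log N)$ operations on every series-parallel network is left open. So is the existence of a linear-time algorithm for chains.

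\subsection{Practical runtime}

The algorithm has not been implemented. The block size is a large power of $\log N$, so the gain over sorting is asymptotic only. At realistic sizes the merging procedure of Lemma~\ref{lem:small} should be preferred, and for matrices the method of~\cite{Condat}.

\begin{thebibliography}{99}
\bibitem{APS} P.~K. Agarwal, J.~M. Phillips and B.~Sadri. Lipschitz unimodal and isotonic regression on paths and trees. In \emph{LATIN}, 2010. arXiv:0912.5182.
\bibitem{AST} A.~Aggarwal, B.~Schieber and T.~Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. \emph{Discrete Comput. Geom.}, 12, 1994.
\bibitem{AH} R.~K. Ahuja and D.~S. Hochbaum. Solving linear cost dynamic lot-sizing problems in $O(n\log n)$ time. \emph{Oper. Res.}, 56, 2008.
\bibitem{BT} H.~Booth and R.~E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. \emph{J. Algorithms}, 15:416--446, 1993.
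\bibitem{Cohen} J.~E. Cohen. Computing the proximal operator of the $\ell_1$ induced matrix norm. arXiv:2005.06804, 2020.
\bibitem{Condat} L.~Condat. Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356, 2026.
\bibitem{Frederickson} G.~N. Frederickson. Optimal algorithms for tree partitioning. In \emph{SODA}, 1991.
\bibitem{Gronlund} A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider and M.~Song. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.
\bibitem{KPR} V.~Kolmogorov, T.~Pock and M.~Rol\'inek. Total variation on a tree. \emph{SIAM J. Imaging Sci.}, 9, 2016.
\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{Megiddo} N.~Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{J. ACM}, 30, 1983.
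\bibitem{Minty} G.~J. Minty. Monotone networks. \emph{Proc. Roy. Soc. London A}, 257, 1960.
\bibitem{OvL} M.~H. Overmars and J.~van Leeuwen. Maintenance of configurations in the plane. \emph{J. Comput. System Sci.}, 23, 1981.
\bibitem{Quattoni} A.~Quattoni, X.~Carreras, M.~Collins and T.~Darrell. An efficient projection for $\ell_{1,\infty}$ regularization. In \emph{ICML}, 2009.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Schieber} B.~Schieber. Computing a minimum weight $k$-link path in graphs with the concave Monge property. \emph{J. Algorithms}, 29, 1998.
\bibitem{Schulman} L.~J. Schulman. Communication on noisy channels: a coding theorem for computation. In \emph{FOCS}, 1992.
\bibitem{Tamir} A.~Tamir. A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks. \emph{Math. Programming}, 59, 1993.
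\end{thebibliography}

\end{document}
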